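# A detection boundary and a sharp pseudo-count threshold for model-free time-course gene set analysis of RNA-seq data

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-course gene set tests for RNA-seq data usually compare means of log-transformed counts. These means also depend on sequencing depth, so the underlying question is whether the mean log-*expression* changes. We determine how well any test can answer it. Counts are Poisson given expression, with known depths, and the $n$ subjects are i.i.d. The joint law of expression over $p$ genes and a fixed number of visits is arbitrary, apart from a variance bound on the log scale. Let $m\ge1/2$ be the pseudo-count, in reads, at the shallowest visit compared. The smallest detectable root-mean-square change is shown to be of order

$$
\frac1{\sqrt n}+\frac{\exp(-2\sqrt{m\log N})}{\sqrt{m\log N}},\qquad N=n\sqrt p,
$$

uniformly in $n$, $p$ and $m$. For a fixed gene set, the usual pseudo-count $1/2$ therefore allows no polynomial rate, and the rate $n^{-1/2}$ is attainable if and only if $m\ge\frac1{16}\log n-\frac14\log\log n-O(1)$. The boundary is reached by an explicit transformation of the counts whose mean does not depend on depth. For a fixed gene set, fixed depths and a variance bound of at least 4, we also find the exact asymptotic constant and the exact cost of rarefying.

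## 1 Introduction

RNA sequencing measures gene expression through counts, whose distribution depends on both expression and sequencing depth. A common strategy is to add a pseudo-count, take logarithms, and apply linear methods with precision weights (Law et al., 2014). Agniel and Hejblum (2017) developed this strategy for longitudinal gene set analysis. Their method, tcgsaseq, tests whether the mean of the transformed counts changes over time without specifying their distribution. Its variance component score statistic has a $\chi^2$ mixture limit on the usual $n^{-1/2}$ scale. The same approach underlies dearseq (Gauthier et al., 2020).

The transformed counts stand in for expression levels, and the two should be distinguished (Sarkar and Stephens, 2021). The mean of a log-count is biased for the mean log-expression, by an amount that depends on depth and on the whole expression distribution. Lun (2018) showed that this produces spurious differences and proposed a larger pseudo-count. Ahlmann-Eltze and Huber (2023) compare several transformations empirically. Another response is to rarefy all libraries to one depth. This has been criticized as wasteful (McMurdie and Holmes, 2014), but it supports valid tests of equality in distribution (Brill et al., 2022; Hong et al., 2022). These works study particular procedures and leave open what the best procedure can achieve.

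In this article, we determine how far model-free $n^{-1/2}$ inference extends from the transformed counts to expression itself. Under Poisson sampling with bounded variance of log-expression, we obtain three results.

First, we give matching lower and upper bounds on the smallest detectable change. They hold for every sample size, gene set size and pseudo-count of at least $1/2$, and allow arbitrary dependence between genes and visits. Second, for a fixed gene set and fixed depths, we find the exact constant when the variance bound is at least 4. Third, for a fixed gene set, we locate the pseudo-count needed for the $n^{-1/2}$ rate to within an additive constant. When the pseudo-count exceeds this threshold by a diverging amount, the score statistic computed from our transformation behaves as if expression were observed without noise. With the ordinary logarithm, this can fail for pseudo-counts as large as $o(\sqrt n)$.

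The proofs build on several known ideas. Estimating an approximation of a functional without bias, and proving optimality with a dual pair of distributions, is the method of Lepski et al. (1999) and Cai and Low (2011). It was applied to Poisson counts by Jiao et al. (2015) and Wu and Yang (2016). Grassberger (2003) gave modified logarithms of counts whose bias is exponentially small in the Poisson mean. Polyanskiy and Wu (2019) characterize minimax risks for linear functionals of a mixing law, up to constants, by a $\chi^2$ modulus that must be evaluated in each problem. Poisson mixing densities were studied by Zhang (1995) and Roueff and Rydén (2005). Sharp bias-dominated rates, between logarithmic and polynomial, were found for additive deconvolution by Butucea and Tsybakov (2008). To our knowledge, the boundary, constant and threshold below are new.

Section 2 describes the problem, the test and the results. Section 3 derives the properties of the test, and Section 4 proves the lower bounds. Section 5 applies the results to log-counts per million and to rarefying, and Section 6 discusses their scope. Two technical proofs are in the Supplementary Material.

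## 2 Testing for longitudinal change in log-expression

### 2.1 Problem setup

Let $\lambda_{ijt}\ge0$ be the expression of gene $j\le p$ in subject $i\le n$ at visit $t\le T$, with $T\ge2$ fixed. Given all expression levels, the counts are independent and

$$
r_{ijt}\sim\mathrm{Poisson}(s_t\lambda_{ijt}),
$$

where the depths $s_t$ are known. For an offset $a>0$, define the log-expression and the pseudo-counts by

$$
u_{ijt}=\log(1+\lambda_{ijt}/a),\qquad m_t=as_t .
$$

We assume $m_t\ge1/2$ throughout. At a common depth, the log-counts per million used by tcgsaseq are an affine function of $\log(1+r_{ijt}/m_t)$ with $m_t=1/2$, which is the plug-in estimate of $u_{ijt}$. For fixed $a$, increasing $m_t$ means sequencing more deeply.

The model $\mathcal P$ consists of all laws under which the arrays $(\lambda_{ijt})_{j,t}$ are i.i.d. over subjects and $\operatorname{Var}(u_{ijt})\le\sigma^2$. Genes and visits may be dependent in any way. The null hypothesis is

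$$
H_0:\quad E(u_{ijt})\text{ does not depend on }t,\text{ for every }j. \tag{1}
$$

Agniel and Hejblum state their null hypothesis for the observed transformed counts. Hypothesis (1) is its counterpart for expression, and its meaning does not change with depth.

Fix a nonzero contrast $(\phi_1,\dots,\phi_T)$ with $\sum_t\phi_t=0$, such as the centred visit times. Put

$$
\beta_j=\sum_t\phi_tE(u_{ijt}),\qquad \|\beta\|^2=\frac1p\sum_j\beta_j^2,\qquad m=\min\{m_t:\phi_t\ne0\}.
$$

Fix $\alpha\in(0,1/2)$. The *detection boundary* $\varepsilon^*$ is the infimum of the $\varepsilon$ for which some test has level $\alpha$ over (1) and power at least $1-\alpha$ at every law in $\mathcal P$ with $\|\beta\|\ge\varepsilon$. The test may be any function of all the counts and may be randomized.

### 2.2 The test statistic

Write $f(x)=\log(1+x^2)$. With $x=\sqrt{\lambda/a}$, the log-expression is $f(x)$ and the count has mean $m_tx^2$. We start from the identity

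$$
f(x)=2\int_0^\infty(1-\cos vx)\,\frac{e^{-v}}v\,dv, \tag{2}
$$

which follows by differentiating in $x$.

Each cosine has an unbiased estimator. Let $(r)_k=r(r-1)\cdots(r-k+1)$, and let $H_k$ be the Hermite polynomials for the weight $e^{-x^2}$. Set

$$
C_r(\omega)=\sum_{k=0}^r\frac{(r)_k(-\omega^2)^k}{(2k)!}=\frac{H_{2r}(\omega/2)}{H_{2r}(0)} .
$$

If $R\sim\mathrm{Poisson}(\mu)$, then $E(R)_k=\mu^k$, so $EC_R(\omega)=\cos(\omega\sqrt\mu)$.

Let $E_1(V)=\int_V^\infty e^{-v}dv/v$. This is at most $e^{-V}/V$ and is asymptotic to it as $V\to\infty$. For a cutoff $V$ and a coefficient $\kappa$, define the transformation

$$
g(r;m,V,\kappa)=2\int_0^V\Big\{1-C_r\Big(\frac v{\sqrt m}\Big)\Big\}\frac{e^{-v}}v\,dv+2E_1(V)+\kappa\,C_r\Big(\frac V{\sqrt m}\Big). \tag{3}
$$

We use two values of $\kappa$. With $h(v)=v^2/(8m)-v$, they are

$$
\kappa_*=2e^{-V^2/(8m)}\int_{V/2}^Ve^{h(v)}\frac{dv}v,\qquad \kappa_0=-E_1(V).
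$$

The first controls the variance and the second controls the bias.

The subject scores and test statistics are

$$
Z_{ij}=\sum_{t:\phi_t\ne0}\phi_t\,g(r_{ijt};m_t,V_t,\kappa_t),\qquad q=n^{-1/2}\sum_iZ_i,\qquad Q=q^{\mathsf T}q,
$$

$$
U=\frac{1}{pn(n-1)}\sum_{i\ne k}Z_i^{\mathsf T}Z_k .
$$

Here $Q$ is the variance component score statistic with identity working covariances. The statistic $U$ removes its diagonal terms, as in Bai and Saranadasa (1996) and Chen and Qin (2010).

### 2.3 The detection boundary

Define

$$
\psi(m,N)=\frac{\exp(-2\sqrt{m\log N})}{\sqrt{m\log N}} .
$$

**Theorem 1.** *Let $\sigma>0$. There are constants $0<c<C$, depending only on $\alpha$, $\sigma$ and $\phi$, such that for all $n\ge2$, $p\ge1$ and $m_1,\dots,m_T\ge1/2$,*

$$
c\,\{n^{-1/2}+\psi(m,n\sqrt p)\}\le\varepsilon^*\le C\,\{n^{-1/2}+\psi(m,n\sqrt p)\}.
$$

**Theorem 2.** *Let $\sigma^2\ge4$, and let $p$ and $m_1,\dots,m_T\ge1/2$ be fixed. As $n\to\infty$,*

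$$
\varepsilon^*=(1+o(1))\sum_t|\phi_t|\,\psi(m_t,n).
$$

Both upper bounds are attained by tests based on $U$.

For the third result, let $Z^\circ_{ij}=\sum_t\phi_tu_{ijt}$ and $q^\circ=n^{-1/2}\sum_iZ_i^\circ$. These are the scores of an oracle who observes expression directly.

**Theorem 3.** *Let $p$ and $\sigma>0$ be fixed, let the pseudo-counts depend on $n$, and put*

$$
D_n=16m-\log n+4\log\log n .
$$

*(a) $\varepsilon^*=O(n^{-1/2})$ if and only if $D_n$ is bounded below.*

*(b) Suppose $D_n\to\infty$. At every visit use $V=\max\{8m,2\sqrt{m\log n}\}$ and the coefficient $\kappa_*$ for $(m,V)$. Then, uniformly over $\mathcal P$, $E|q-q^\circ|^2\to0$, and the sample covariance matrices of the $Z_i$ and the $Z_i^\circ$ differ by $o_P(1)$.*

In case (b), whenever the oracle statistic has a $\chi^2$ mixture limit with consistently estimated coefficients, $Q$ and its estimated coefficients have the same limits. This holds under (1) and under local alternatives.

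## 3 Properties of the test statistic

### 3.1 Bias and variance of the transformation

**Proposition 1.** *Let $m\ge1/2$, $V\ge8m$, $x\ge0$ and $R\sim\mathrm{Poisson}(mx^2)$. Write $g=g(R;m,V,\kappa)$. The following hold with an absolute constant $C$.*

*(a) For $\kappa=\kappa_*$,*

$$
|Eg-f(x)|\le\frac{10e^{-V}}V,\qquad \operatorname{sd}(g)\le C\Big\{\frac1{\sqrt m}+\frac{e^{h(V)}}V\Big\}.
$$

*(b) For $\kappa=\kappa_0$,*

$$
|Eg-f(x)|\le E_1(V),\qquad \operatorname{sd}(g)\le C\Big\{\frac1{\sqrt m}+\frac{V^2}m\,\frac{e^{h(V)}}V\Big\}.
$$

*(c) If $m'\ge m$ and $R'\sim\mathrm{Poisson}(m'x^2)$, then $g(R';m',V,\kappa)$ has the same mean as $g$ and no larger variance.*

The proof uses the following bounds, established in Section S.1.

**Lemma 1.** *Let $Y_r(\omega)=e^{-\omega^2/8}C_r(\omega)$. For all $r\ge0$ and $0\le\omega'\le\omega$,*

$$
|Y_r(\omega)-Y_r(\omega')|\le3+\omega(\omega-\omega'),\qquad |Y_r(\omega)|\le4+\omega^2 .
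$$

*If $R$ is Poisson with any mean, then $\operatorname{sd}\{C_R(\omega)\}\le5\omega(1+\omega)e^{\omega^2/8}$.*

*Proof of Proposition 1.* **Bias.** Since $E|1-C_R(v/\sqrt m)|\le\cosh(vx)-1$, we may take expectations under the integral in (3). By (2),

$$
Eg-f(x)=\kappa\cos Vx+2\int_V^\infty\cos(vx)\frac{e^{-v}}v\,dv. \tag{4}
$$

Put $\gamma=V/(16m)\ge1/2$. For $V/2\le v\le V$,

$$
h(V)-h(v)=(V-v)\Big(\frac{V+v}{8m}-1\Big)\ge\gamma(V-v). \tag{5}
$$

Hence $0\le\kappa_*\le4e^{-V}/(\gamma V)\le8e^{-V}/V$, and (4) gives the bias bound in (a).

For (b), substitute $e^{-v}/v=\int_1^\infty e^{-bv}db$ and $E_1(V)=\int_1^\infty e^{-bV}db/b$ in (4). This gives

$$
Eg-f(x)=\int_1^\infty\frac{e^{-bV}}b\,\operatorname{Re}\Big\{e^{\mathrm iVx}\frac{b+\mathrm ix}{b-\mathrm ix}\Big\}\,db .
$$

The term in braces has modulus one, so the bias is at most $E_1(V)$. The same term appears in the classical best approximation of $(x^2+b^2)^{-1}$ by functions of exponential type (see Akhiezer, 1956).

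**Variance.** Take $\kappa=\kappa_*$. Up to a constant, $g=g_1+g_2$, where

$$
g_1=2\int_0^{V/2}\Big\{1-C_R\Big(\frac v{\sqrt m}\Big)\Big\}\frac{e^{-v}}v\,dv,
$$

$$
g_2=2\int_{V/2}^V\Big\{Y_R\Big(\frac V{\sqrt m}\Big)-Y_R\Big(\frac v{\sqrt m}\Big)\Big\}e^{h(v)}\frac{dv}v .
$$

By Lemma 1 and (5),

$$
|g_2|\le\frac{4e^{h(V)}}V\int_0^\infty(3+16\gamma s)e^{-\gamma s}ds\le\frac{152\,e^{h(V)}}V .
$$

By Lemma 1 and Minkowski's inequality,

$$
\operatorname{sd}(g_1)\le\frac{10}{\sqrt m}\int_0^{V/2}\Big(1+\frac v{\sqrt m}\Big)e^{h(v)}dv .
$$

On $[0,4m]$ we have $h(v)\le-v/2$, so this range contributes at most $C/\sqrt m$. On $[4m,V/2]$ the function $h$ increases, and (5) gives $h(v)\le h(V/2)\le h(V)-V/4$. This range contributes at most $CV^2e^{-V/4}e^{h(V)}\le C'e^{h(V)}/V$. This proves (a).

Replacing $\kappa_*$ by $\kappa_0$ changes $g$ by at most $(9e^{-V}/V)(4+V^2/m)e^{V^2/(8m)}$. Since $V^2/m\ge32$, this proves (b).

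**Depth.** Obtain $R$ by keeping each of the $R'$ reads independently with probability $m/m'$. Then $E\{(R)_k\mid R'\}=(m/m')^k(R')_k$. Consequently

$$
E\{g(R;m,V,\kappa)\mid R'\}=g(R';m',V,\kappa),
$$

which proves (c). ∎

### 3.2 Level and power

Suppose the transformation at visit $t$ has conditional bias at most $B_t\le1$ and conditional standard deviation at most $S$, at every expression level. Let $B=\sum_t|\phi_t|B_t$, $\theta=EZ_1$ and $\Gamma=\operatorname{Cov}(Z_1)$. Then $\|\theta-\beta\|\le B$.

Conditioning on expression gives

$$
\Gamma=\operatorname{Cov}\{E(Z_1\mid\lambda)\}+E\{\operatorname{Cov}(Z_1\mid\lambda)\}.
$$

The first matrix is positive semidefinite with trace at most $p(\sigma+1)^2(\sum_t|\phi_t|)^2$. The second is diagonal, however the genes are correlated, and its entries are at most $S^2\sum_t\phi_t^2$. With $N=n\sqrt p$, the Frobenius norm therefore satisfies

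$$
\frac{\|\Gamma\|_F}{np}\le\zeta^2,\qquad \zeta=C_{\sigma,\phi}\Big(\frac1{\sqrt n}+\frac S{\sqrt N}\Big).
$$

We have $EU=\|\theta\|^2$ and

$$
\operatorname{Var}U=\frac{2\operatorname{tr}\Gamma^2}{p^2n(n-1)}+\frac{4\theta^{\mathsf T}\Gamma\theta}{p^2n}\le4\zeta^2(\zeta+\|\theta\|)^2 .
$$

Let $L=2/\sqrt\alpha$, and reject when $U>(B+L\zeta)^2$. Under (1), $\|\theta\|\le B$, so the threshold exceeds $EU$ by at least $L\zeta(\zeta+\|\theta\|)$. If $\|\beta\|\ge2B+2L\zeta$, then $\|\theta\|\ge B+2L\zeta$, so $EU$ exceeds the threshold by at least $L\zeta(\zeta+\|\theta\|)$. Chebyshev's inequality bounds both error probabilities by $4/L^2=\alpha$. Thus

$$
\varepsilon^*\le2B+C_{\alpha,\sigma,\phi}\Big(\frac1{\sqrt n}+\frac S{\sqrt N}\Big). \tag{6}
$$

*Upper bound in Theorem 1.* At every visit use $V=\max\{8m,2\sqrt{m\log N}\}$ and the coefficient $\kappa_*$ for $(m,V)$. Parts (a) and (c) of Proposition 1 give $B\le C\psi(m,N)$. If $V=8m$, then $h(V)=0$. Otherwise $e^{h(V)}/V=\sqrt N\psi(m,N)/2$. In both cases,

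$$
S\le C\{m^{-1/2}+\sqrt N\,\psi(m,N)\}, \tag{7}
$$

and (6) gives the result. ∎

*Upper bound in Theorem 2.* At visit $t$ use $\kappa_0$ with

$$
V_t=2\sqrt{m_t(\log n-3\log\log n)} .
$$

For large $n$ we have $V_t\ge8m_t$. Since $V_t-2\sqrt{m_t\log n}\to0$, we have $2E_1(V_t)\sim\psi(m_t,n)$.

Also $V_t^2/m_t\le4\log n$ and $e^{V_t^2/(8m_t)}=\sqrt n(\log n)^{-3/2}$. By Proposition 1(b), the standard deviation at visit $t$ is $o\{\sqrt n\,\psi(m_t,n)\}$. Finally, $n^{-1/2}=o\{\psi(m,n)\}$. Substitution in (6) gives the result. ∎

### 3.3 Limiting distribution above the threshold

*Proof of Theorem 3.* If $D_n$ is bounded, expanding the square root gives

$$
2\sqrt{m\log n}=\tfrac12\log n-\log\log n+\tfrac14D_n+o(1),
$$

and hence

$$
\sqrt n\,\psi(m,n)=(4+o(1))e^{-D_n/4}.
$$

Because $\psi$ decreases in $m$, it follows for general sequences that $\sqrt n\psi(m,n)$ is bounded exactly when $D_n$ is bounded below. It tends to zero when $D_n\to\infty$.

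For fixed $p$, the quantities $\psi(m,n\sqrt p)$ and $\psi(m,n)$ have the same order when $m\le\log n$. When $m>\log n$, both are $O(n^{-2})$. Part (a) now follows from Theorem 1, whose lower bound is proved in Section 4.

For (b), note that $m\to\infty$. The argument for (7), with $n$ in place of $N$, gives $\sqrt nB\to0$ and $S\to0$. The errors $e_i=Z_i-Z_i^\circ$ are i.i.d., with

$$
|Ee_{ij}|\le B,\qquad Ee_{ij}^2\le B^2+S^2\sum_t\phi_t^2 .
$$

Hence $E|q-q^\circ|^2\le p\{(n+1)B^2+S^2\sum_t\phi_t^2\}\to0$.

The expected sample variances of the $e_{ij}$ tend to zero, and those of the $Z_{ij}^\circ$ are bounded. The Cauchy–Schwarz inequality then gives the statement about sample covariances. ∎

## 4 Lower bounds

### 4.1 Two expression laws with nearly identical counts

We construct two laws whose mean log-expression differs by about $2e^{-V}/V$, while their count distributions have $\chi^2$ divergence $O(e^{-V^2/(4m)})$.

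Let

$$
w(x)=\frac1{\pi(1+x^2)},\qquad \Theta(x)=e^{\mathrm iVx}\,\frac{1+\mathrm ix}{1-\mathrm ix}.
$$

For $0<\rho<1$, define on the real line

$$
\pi_\pm(x)=w(x)\Big\{1+2\sum_{k\ge1}(\mp\rho)^k\operatorname{Re}\Theta(x)^k\Big\}.
$$

Since $|\Theta(x)|=1$, the term in braces equals $(1-\rho^2)/|1\pm\rho\Theta(x)|^2$ and is positive.

Put $\eta=V/(4m)$. Let $\nu$ be the law of $z=\eta^2+(1+\eta)^2X^2$, where $X$ has density $w$. Write $\mathrm{Po}_r(z)=e^{-z}z^r/r!$ and $M_r=\int\mathrm{Po}_r(mz)\,\nu(dz)$.

**Lemma 2.** *For $V\ge1$ and $m>0$, the functions $\pi_\pm$ are probability densities with the following properties.*

*(a) $\int f(\pi_+-\pi_-)=2\rho\,(e^{-V}/V)\{1+O(1/V)\}$.*

*(b) For fixed $\rho$ and $V\to\infty$, $\int f\pi_\pm\to\log4$ and $\int(f-\log4)^2\pi_\pm\to\pi^2/3$.*

*(c) For every $r\ge0$,*

$$
\Big|\int\mathrm{Po}_r(mx^2)\{\pi_+(x)-\pi_-(x)\}\,dx\Big|\le\frac{4e^{-V^2/(8m)}}{(1-\rho)(1+\eta)}\,M_r .
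$$

The proof is in Section S.2. The envelope $M_r$ in (c) is itself a Poisson mixture. We can therefore add it to both count distributions by adding a small amount of $\nu$ to both expression laws.

Fix a small $\tau>0$ and $\xi\in[0,3]$, and let $\tau'=\tau/(1+\eta)^2$. Define $G_\pm$ as the law of $u=\log(1+\lambda/a)$ when

- with probability $1-\tau-\tau'$, $\lambda/a=x^2$ with $x\sim\pi_\pm$;
- with probability $\tau'$, $\lambda/a\sim\nu$;
- with probability $\tau$, $u=\xi$.

Under $\nu$ we have $0\le u\le2\log(1+\eta)+f(X)$. The last two components therefore contribute at most $C\tau$ to $E(u-\log4)^2$, with $C$ absolute. Since $\pi^2/3<4$, there are $\tau_0\in(0,1/4)$ and $V_0(\rho)$ such that

$$
E_{G_\pm}(u-\log4)^2\le4\qquad\text{for }\tau\le\tau_0,\ V\ge V_0(\rho), \tag{8}
$$

uniformly in $m$ and $\xi$.

By Lemma 2(a), the means of $G_+$ and $G_-$ differ by

$$
\Delta=2\rho(1-\tau-\tau')\frac{e^{-V}}V\{1+O(1/V)\}. \tag{9}
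$$

Let $P_\pm$ be the corresponding count distributions at pseudo-count $m$. Both satisfy $P_\pm(r)\ge\tau'M_r$. Lemma 2(c) gives

$$
d:=\sum_r\frac{\{P_+(r)-P_-(r)\}^2}{\min\{P_+(r),P_-(r)\}}\le\frac{16\,e^{-V^2/(4m)}}{(1-\rho)^2\tau}. \tag{10}
$$

We will use the following standard fact. If a mixture of alternatives has $\chi^2$ divergence less than $(1-2\alpha)^2$ from a null law, their total variation distance is less than $1-2\alpha$. No level-$\alpha$ test then has power $1-\alpha$ against all those alternatives.

### 4.2 Gene sets of any size

*Lower bound in Theorem 1.* Let $t_*$ be a visit with $\phi_{t_*}\ne0$ and $m_{t_*}=m$.

**The term $n^{-1/2}$.** Set $u_{ijt}=\sigma/2$ for $t\ne t_*$. At visit $t_*$, let all genes of a subject share one value, equal to $\sigma$ with probability $1/2+\delta$ and to $0$ otherwise. The case $\delta=0$ satisfies (1), and in general $\|\beta\|=|\phi_{t_*}|\sigma\delta$. Even with expression observed, the $\chi^2$ divergence is $(1+4\delta^2)^n-1$. Taking $\delta$ to be a small multiple of $n^{-1/2}$ gives $\varepsilon^*\ge cn^{-1/2}$.

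**The term $\psi(m,N)$.** If $m>\log N$, this term is $O(n^{-1/2})$. So assume $m\le\log N$. Take

$$
\rho=\tfrac12,\qquad\tau=\tau_0,\qquad\xi=0,\qquad V=2\sqrt{m\log N}+K,
$$

with $K$ a large constant. Then $V^2/(4m)\ge\log N+K$. Equations (9) and (10) give

$$
\Delta\ge c_K\,\psi(m,N),\qquad Nd\le Ce^{-K}.
$$

By (8), $E_{G_\pm}u^2<12$. To meet the variance bound for a given $\sigma$, replace $G_\pm$ by $bG_\pm+(1-b)\delta_0$, where $\delta_0$ is the point mass at zero and $b=\min\{1,\sigma^2/12\}$. This multiplies $\Delta$ by $b$ and does not increase $d$.

For the null law, let all $u_{ijt}$ be independent with law $(G_++G_-)/2$. For each sign vector $\epsilon\in\{+,-\}^p$, form an alternative by giving gene $j$ the law $G_{\epsilon_j}$ at visit $t_*$. Each alternative has $\|\beta\|=|\phi_{t_*}|\Delta/2$.

We average over uniform signs, as in Ingster and Suslina (2003). Put $P_0=(P_++P_-)/2$ and

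$$
d_0=\sum_r\frac{\{P_+(r)-P_0(r)\}^2}{P_0(r)}\le\min\{1,d\}.
$$

Expanding the second moment of the likelihood ratio gives

$$
1+\chi^2=\Big\{\frac{(1+d_0)^n+(1-d_0)^n}2\Big\}^p\le\cosh(nd_0)^p\le\exp(N^2d^2/2).
$$

For $K$ large enough, $\chi^2<(1-2\alpha)^2$. Hence $\varepsilon^*\ge c\,\psi(m,N)$. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎

The null law in the second construction has i.i.d. expression over genes and visits. The term $\psi(m,N)$ therefore also limits tests that are required to be valid only when expression is exchangeable over time.

### 4.3 The exact constant

*Lower bound in Theorem 2.* Fix $\rho<1$, $\tau\le\tau_0$ and a large $K$. Construct $G_{t,\pm}$ with pseudo-count $m_t$, cutoff $V_t=2\sqrt{m_t(\log n+K)}$ and atom $\xi_t$.

Let all $u_{ijt}$ be independent. Under the first law, use $G_{t,-}$ when $\phi_t\ge0$ and $G_{t,+}$ when $\phi_t<0$. Under the second law, reverse these choices. By (8), both laws belong to $\mathcal P$ for large $n$.

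Here $\eta\to\infty$ at every visit, so $\tau'\to0$ and $\tau'E_\nu u\to0$. By Lemma 2(b), the mean at visit $t$ under the first law is

$$
(1-\tau)\log4+\tau\xi_t+o(1),
$$

where the remainder does not depend on $\xi_t$. We can therefore choose $\xi_t=\log4+o(1)$ so that every mean is exactly $\log4$. The first law then satisfies (1).

Under the second law, (9) gives for every gene

$$
\beta_j=\sum_t|\phi_t|\Delta_t=\{\rho(1-\tau)+o(1)\}\sum_t|\phi_t|\psi(m_t,n).
$$

By (10), the $\chi^2$ divergence between the two laws of the counts is at most

$$
\exp\Big\{\frac{16\,pT\,e^{-K}}{(1-\rho)^2\tau}\Big\}-1 .
$$

This is less than $(1-2\alpha)^2$ for large $K$. It follows that

$$
\liminf_{n\to\infty}\frac{\varepsilon^*}{\sum_t|\phi_t|\psi(m_t,n)}\ge\rho(1-\tau).
$$

Let $\rho\uparrow1$ and $\tau\downarrow0$. ∎

## 5 Application to two standard normalizations

### 5.1 Log-counts per million

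Consider two visits of equal depth, $\phi=(-1,1)$, and the usual pseudo-count $m=1/2$. For a fixed gene set and $\sigma^2\ge4$, Theorem 2 gives

$$
\varepsilon^*\sim\sqrt{\frac8{\log n}}\;\exp\big(-\sqrt{2\log n}\big).
$$

This tends to zero more slowly than any power of $n$. No choice of precision weights, transformation or calibration improves it.

Larger gene sets help, because sequencing noise is conditionally independent across genes. However, Theorem 1 shows that recovering the $n^{-1/2}$ rate with $m=1/2$ requires $\log p\ge(1/4-o(1))(\log n)^2$.

With deeper sequencing, the ordinary logarithm remains far from the threshold of Theorem 3. For $R\sim\mathrm{Poisson}(mz)$, with $z$ fixed and $m\to\infty$, Taylor's theorem gives

$$
E\log(1+R/m)=\log(1+z)-\frac z{2m(1+z)^2}+O(m^{-3/2}).
$$

Take one gene with $\lambda=a$ at the first visit, and $\lambda\in\{0,3a\}$ with equal probabilities at the second. The mean log-expression is $\log2$ at both visits, so (1) holds.

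The subject score based on $\log(1+r/m)$ has bounded variance and mean $(5+o(1))/(64m)$. If $m\to\infty$ with $m=o(\sqrt n)$, the score test therefore rejects with probability tending to one. This is consistent with the theory of tcgsaseq, since the means of the transformed counts do differ. But as a test about expression, it needs a pseudo-count of at least order $\sqrt n$. With transformation (3), $m=\frac1{16}\log n$ is enough.

### 5.2 Rarefying

Randomly thinning each deeper library to pseudo-count $m$ gives another instance of the same model. By Theorem 1, rarefying changes the detection boundary by at most a constant factor.

Under the conditions of Theorem 2, that factor can be computed. Since $\psi(m_t,n)/\psi(m,n)\to0$ whenever $m_t>m$,

$$
\frac{\varepsilon^*_{\mathrm{rarefied}}}{\varepsilon^*}\longrightarrow\frac{\sum_t|\phi_t|}{\sum_{t:m_t=m}|\phi_t|}.
$$

For two visits of unequal depth, rarefying asymptotically doubles the smallest detectable change. No constant multiple of the sample size compensates for this, because $\psi(m,kn)/\psi(m,n)\to1$ for every fixed $k$.

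## 6 Discussion

Under Poisson sampling and a variance bound alone, the accuracy of inference on mean log-expression depends on the product $m\log(n\sqrt p)$ as well as on $n$. At fixed depth and gene set size, no test reaches a polynomial rate. For a fixed gene set, depth proportional to $\log n$ is necessary and sufficient for the $n^{-1/2}$ rate, with critical pseudo-count $\frac1{16}\log n-\frac14\log\log n$.

These are worst-case statements. The least favourable laws oscillate rapidly and give substantial probability to expression levels comparable to the offset. A parametric expression model, or a known lower bound on expression, defines a different problem.

We have treated depths as known and common to subjects within a visit, and have not considered covariates or estimated weights. Proposition 1(c) applies sample by sample, so the transformation itself also handles subject-specific depths. The critical value in Section 3.2 uses the variance bound and is conservative. We have not studied finite-sample performance numerically.

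## Supplementary Material

### S.1 Proof of Lemma 1

Put $c_r=r+1/4$ and $Y=Y_r$. Hermite's equation gives

$$
Y''+(c_r-\omega^2/16)Y=0,\qquad Y(0)=1,\quad Y'(0)=0 .
$$

The function $Y'^2+(c_r-\omega^2/16)Y^2$ has derivative $-\omega Y^2/8$. It is therefore at most $c_r$ for $\omega\ge0$. This gives $Y^2\le2$ when $\omega^2\le8c_r$, and $Y'^2\le c_r$ when $\omega^2\le16c_r$.

For $\omega^2\ge16c_r$,

$$
(YY')'=Y'^2+(\omega^2/16-c_r)Y^2\ge0 .
$$

Since $YY'\to0$ at infinity, $YY'\le0$ on this range. Hence $(Y'^2)'=2(\omega^2/16-c_r)YY'\le0$ there. We conclude that $|Y'|\le\sqrt{c_r}$ for all $\omega\ge0$.

Now let $0\le\omega'\le\omega$. If $\omega^2\le8c_r$, then $|Y(\omega)-Y(\omega')|\le2\sqrt2$. Otherwise this difference is at most $\sqrt{c_r}(\omega-\omega')\le\omega(\omega-\omega')$. This proves the first bound, and taking $\omega'=0$ proves the second. For $\omega\ge1$, the second bound implies the bound on the standard deviation.

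Let $\omega\le1$. Comparing coefficients gives

$$
C_{r+1}(\omega)-C_r(\omega)=\frac{\omega\,C'_{r+1}(\omega)}{2(r+1)} .
$$

The bounds above give

$$
|C'_{r+1}(\omega)|\le e^{1/8}\Big(\sqrt{r+5/4}+\frac{\sqrt2}4\Big)\le2\sqrt{r+1}.
$$

The Poincaré inequality for $R\sim\mathrm{Poisson}(\mu)$ states that $\operatorname{Var}F(R)\le\mu E\{F(R+1)-F(R)\}^2$ for square-integrable $F(R)$ (see Klaassen, 1985). It yields

$$
\operatorname{Var}C_R(\omega)\le\omega^2\mu\,E\frac1{R+1}\le\omega^2 . \qquad∎
$$

### S.2 Proof of Lemma 2

For $k\ge1$, let

$$
A_k(x)=w(x)\Theta(x)^k=\frac{e^{\mathrm ikVx}(1+\mathrm ix)^{k-1}}{\pi(1-\mathrm ix)^{k+1}} .
$$

This function is holomorphic on $\operatorname{Im}x>-1$. For real $x$ and $y\ge0$,

$$
|A_k(x+\mathrm iy)|\le\frac{e^{-kVy}}{\pi\{x^2+(1+y)^2\}} . \tag{11}
$$

Let $\widehat A_k(v)=\int A_k(x)e^{-\mathrm ivx}dx$, so that $|\widehat A_k|\le1$. Shifting the contour to height $y$ and letting $y\to\infty$ shows that $\widehat A_k(v)=0$ for $v\le kV$. In particular $\int A_k=0$, so $\pi_\pm$ integrate to one.

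**(a)** The integrand in (2) is nonnegative and $\int fw<\infty$, so Fubini's theorem applies. It gives

$$
I_k:=\int fA_k=-\int_{kV}^\infty\widehat A_k(v)\frac{e^{-v}}v\,dv,\qquad |I_k|\le E_1(kV).
$$

From $(1-\mathrm ix)^{-2}=\int_0^\infty se^{-s}e^{\mathrm isx}ds$ we obtain $\widehat A_1(V+s)=2se^{-s}$ for $s\ge0$. Therefore

$$
I_1=-2e^{-V}\int_0^\infty\frac{se^{-2s}}{V+s}\,ds=-\frac{e^{-V}}{2V}\{1+O(1/V)\}.
$$

Now $\int f(\pi_+-\pi_-)=-4\sum_{k\text{ odd}}\rho^k\operatorname{Re}I_k$. The terms with $k\ge3$ sum to $O(\rho e^{-3V})$, which proves (a).

**(b)** Under $w$, the variable $f(X)$ has the law of $-2\log\cos\vartheta$ with $\vartheta$ uniform on $(0,\pi/2)$. Its mean is $\log4$ and its variance is $\pi^2/3$.

For each fixed $k\ge1$, the Riemann–Lebesgue lemma shows that $\int fA_k$ and $\int(f-\log4)^2A_k$ tend to zero as $V\to\infty$. These integrals are bounded uniformly in $k$ and $V$. Dominated convergence in the series defining $\pi_\pm$ proves (b).

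**(c)** The function $\mathrm{Po}_r(mx^2)$ is entire and decays rapidly in horizontal strips. Moreover,

$$
\big|\mathrm{Po}_r\{m(x+\mathrm i\eta)^2\}\big|=e^{2m\eta^2}\,\mathrm{Po}_r\{m(x^2+\eta^2)\}.
$$

Shift the contour to height $\eta=V/(4m)$ and apply (11). For every $k\ge1$,

$$
\Big|\int\mathrm{Po}_r(mx^2)A_k(x)\,dx\Big|\le e^{2m\eta^2-V\eta}\int\frac{\mathrm{Po}_r\{m(x^2+\eta^2)\}}{\pi\{x^2+(1+\eta)^2\}}\,dx=\frac{e^{-V^2/(8m)}}{1+\eta}\,M_r .
$$

The last equality uses the substitution $x=(1+\eta)X$. Multiplying by $4\rho^k$ and summing over odd $k$ proves (c). ∎
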